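# Partial Optimality for the Potts Model over All Label Substitutions, up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative pruning and its successors find the greatest part of an optimal Potts labeling that the standard linear relaxation can certify by moving labels to one prescribed test labeling. We give a polynomial-time algorithm that keeps this guarantee and also competes with all node-wise label substitutions at once. At every node it leaves no more labels than any substitution that passes the relaxed test when edges on which one label is split into two new labels are charged twice. This second guarantee needs no test labeling and no uniqueness assumption, and it holds for every graph and every number of labels. For each factor below two and a sufficiently large constant number of labels, the corresponding guarantee is Unique-Games-hard.

## 1 Introduction

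### 1.1 Problem Formulation

**Discrete model.** Let $G=(\Omega,E)$ be a simple graph and $L=\{1,\dots,k\}$. We minimize the Potts energy

$$J(x)=\sum_{a\in\Omega}c_a(x_a)+\sum_{ab\in E}w_{ab}[x_a\ne x_b],\qquad x\in L^\Omega, \tag{1.1}$$

with rational costs $c_a(i)$ and rational weights $w_{ab}>0$. The bracket $[\cdot]$ is $1$ if its argument is true and $0$ otherwise.

**Persistency.** A labeling of $A\subset\Omega$ is *persistent* if it extends to a minimizer of $J$. More generally, we look for small sets $S_a\subset L$ whose product contains every minimizer, and for sets $I_a\subset S_a$ whose product contains at least one minimizer.

### 1.2 Related Work and Contribution

Classical sources of persistency are roof duality [4], dead-end elimination (see [3]) and Kovtun's auxiliary problems [8]. The following lines of work are closest to ours.

**Iterative pruning.** Swoboda, Savchynskyy, Kappes and Schnörr [20] show that a labeling $x$ of $A$ is persistent if its indicator vectors minimize

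$$J_{A,x}(u)=\sum_{a\in A}\langle c_a,u_a\rangle+\sum_{\substack{ab\in E\\ a,b\in A}}\frac{w_{ab}}2\|u_a-u_b\|_1+\sum_{\substack{ab\in E\\ a\in A,\ b\notin A}}w_{ab}\,u_a(x_a) \tag{1.2}$$

over all probability vectors $u_a$, $a\in A$. Their main theorem states that pruning returns the greatest such set $A$, provided each relaxed problem it meets has a unique solution. General energies are treated in [21].

**Maximum persistency.** Shekhovtsov [16] explains these criteria by label substitutions that never increase the relaxed energy. The strongest polynomial-time maximality results for arbitrary $k$ that we know of in the literature [16, 17, 19] concern *subset-to-one* substitutions. There a test labeling $y$ is given, and each label at $a$ is either kept or replaced by $y_a$. For general pairwise energies, maximization over all substitutions, or just over all $y$, is NP-hard [16, Table 1].

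We show how much of this larger problem can be solved for the Potts model. *A single run of our algorithm matches, for every labeling $y$, whatever subset-to-one substitutions achieve after the weights of the edges cut by $y$ are doubled.* An analogous statement holds for arbitrary substitutions, and both statements allow ties. For test labelings supplied with the input no doubling is needed. *Every factor below two is Unique-Games-hard for large enough $k$.* All comparisons refer to the local polytope relaxation.

**Expansion moves.** We decompose a substitution into expansions, as in the factor-two analysis of Boykov, Veksler and Zabih [1]. Expansion minima are related to Kovtun's method in [18]. Lang, Sontag and Vijayaraghavan prove that the relaxation is correct on stable blocks [10], and they bound the error of all expansion minima by a linear program [11]. These results do not address maximum persistency. Our constraints are local search inequalities in the sense of [9]. Averaging several substitutions at a single node goes back to Goldstein [3].

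**Hardness of labeling.** Our reduction starts from the gap instance of Kleinberg and Tardos [7] and the long-code construction of Manokaran, Naor, Raghavendra and Schwartz [12]. Its soundness analysis uses influences in the manner of [2]. A labeling of small total cost is not enough to obtain an improving substitution. The additional step is to bound the cost *at every node*, including the nodes near violated constraints.

### 1.3 Organization

The paper contains

- a persistency criterion and an algorithm that is maximal for it (Section 2),
- a strict separation from earlier criteria and the hardness of factors below two (Section 3).

All proofs are collected in Section 5.

### 1.4 Notation

The *local polytope* $\Lambda$ consists of the families $\mu$ of probability vectors $\mu_a$ on $L$ and $\mu_{ab}$ on $L^2$ such that $\mu_{ab}$ has marginals $\mu_a$ and $\mu_b$. We write $\mu_{ba}(j,i)=\mu_{ab}(i,j)$. Labelings are identified with the integral points of $\Lambda$, and $J$ is extended linearly. Minimizing out the $\mu_{ab}$ gives (1.2) with $A=\Omega$, which is the relaxation of [20].

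A *substitution* is a family $p$ of arbitrary maps $p_a:L\to L$. It acts on labelings node by node and on $\Lambda$ by push-forward. It *moves* $(a,i)$ if $p_a(i)\ne i$. It *splits* $i$ on the edge $ab$ if $i$, $p_a(i)$ and $p_b(i)$ are pairwise distinct.

**Definition 1.** *For $\gamma\ge1$ put*

$$\Delta^\gamma_p(\mu)=J(p\mu)-J(\mu)+(\gamma-1)\sum_{ab\in E}\ \sum_{i:\ p\text{ splits }i\text{ on }ab}w_{ab}\,\mu_{ab}(i,i). \tag{1.3}$$

*The substitution $p$ is $\gamma$-improving if $\Delta_p^\gamma\le0$ on $\Lambda$. It is strictly $\gamma$-improving if, in addition, $\Delta_p^\gamma(\mu)<0$ whenever $\mu_a(i)>0$ for some moved pair $(a,i)$.*

For $\gamma=1$ and idempotent $p$ these are the notions of [16, 19]. If $p$ splits no label, the value of $\gamma$ is irrelevant.

For a labeling $y$ let $V_y=\{(a,i):i\ne y_a\}$. For $B\subset V_y$, the *move* $p^{y,B}$ toward $y$ replaces $i$ by $y_a$ if $(a,i)\in B$ and keeps all other labels. Moves are exactly the subset-to-one substitutions. We identify $l\in L$ with the constant labeling $l$. Finally, $J^{y,\gamma}$ is the energy obtained by multiplying $w_{ab}$ by $\gamma$ whenever $y_a\ne y_b$.

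## 2 Persistency for the Potts Problem

The energy change of a move need not be submodular in $B$. We therefore truncate it, as is customary in move-making algorithms [15]. Put

$$g^y_{a,i}(\mu)=\big(c_a(y_a)-c_a(i)\big)\mu_a(i)+\sum_{b:\,ab\in E}w_{ab}\big(\mu_{ab}(i,i)-[y_a=y_b]\,\mu_{ab}(i,y_b)\big)$$

and $f^y_{ab}(i,j)=w_{ab}\big([i=j]+[y_a=y_b]\big)$, and define

$$F_y(B,\mu)=\sum_{(a,i)\in B}g^y_{a,i}(\mu)-\sum_{ab\in E}\ \sum_{i,j:\ (a,i),(b,j)\in B}f^y_{ab}(i,j)\,\mu_{ab}(i,j). \tag{2.1}$$

This function is linear in $\mu$. It is submodular in $B$ because $f^y_{ab}\ge0$. The truncation loses no improving move, a fact akin to the reductions of the verification problem in [16, 19].

**Lemma 1.** *Let $p=p^{y,B}$.*

*(a) On $\Lambda$ we have $\Delta^1_p\le F_y(B,\cdot)$, with equality if $y$ is constant.*

*(b) If $p$ is $1$-improving, then $F_y(B,\cdot)\le0$ on $\Lambda$. If $p$ is strictly $1$-improving, then $F_y(B,\mu)<0$ whenever $\mu_a(i)>0$ for some $(a,i)\in B$.*

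An arbitrary substitution can be bounded from below by $k$ moves toward constant labelings.

**Lemma 2.** *For a substitution $p$ let $B_l(p)=\{(a,i):p_a(i)=l\ne i\}$. Then*

$$\sum_{l\in L}F_l(B_l(p),\mu)\le\Delta^2_p(\mu)\qquad\text{for all }\mu\in\Lambda .$$

Fix a finite, possibly empty, set $\mathcal Y$ of test labelings. Let $\mathcal Y^+$ consist of $\mathcal Y$ and the $k$ constant labelings. Our criterion lets several substitutions improve the energy on average, even if none of them does so alone.

**Definition 2.** *A term is a pair $(p,T)$ of one of two kinds:*

- *$p$ is any substitution and $T=\Delta_p^2$;*
- *$p=p^{y,B}$ with $y\in\mathcal Y^+$, and $T=F_y(B,\cdot)$.*

*A certificate is a finite sum $\Gamma=\sum_n\lambda_nT_n$ over terms $(p^n,T_n)$, with $\lambda_n>0$, such that $\Gamma\le0$ on $\Lambda$. It uses the substitutions $p^n$. It excludes $(a,i)$ if $\Gamma(\mu)<0$ for all $\mu\in\Lambda$ with $\mu_a(i)>0$.*

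**Lemma 3.** *A substitution used by a certificate maps minimizers of $J$ to minimizers. If a certificate excludes $(a,i)$, then no minimizer has $x_a=i$.*

Algorithm 1 handles all certificates at once through the polytope

$$C=\{\mu\in\Lambda:\ F_y(B,\mu)\ge0\ \text{ for all }y\in\mathcal Y^+,\ B\subset V_y\}. \tag{2.2}$$

The support of $C$ gives the sets $S_a$. The constraints that are tight on all of $C$ give moves that preserve optimality, and these moves are used to resolve ties.

> **Algorithm 1: Computing persistent label sets**
>
> **Data:** $G$, $c$, $w$, $\mathcal Y$.
> **Result:** sets $I_a\subset S_a\subset L$ for $a\in\Omega$, and $A^*\subset\Omega$.
>
> 1. Compute a point $\bar\mu$ in the relative interior of $C$.
> 2. Set $S_a=\{i:\bar\mu_a(i)>0\}$ and $I_a=S_a$ for all $a$.
> 3. For each $y\in\mathcal Y^+$ compute the greatest set $B_y\subset V_y$ with $F_y(B_y,\bar\mu)=0$. Set $r^y=p^{y,B_y}$.
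> 4. **While** there are $y\in\mathcal Y^+$ and $a\in\Omega$ such that $r^y_a$ is not injective on $I_a$, replace $I_b$ by $r^y_b(I_b)\cap S_b$ for all $b\in\Omega$.
> 5. Set $A^*=\{a:|I_a|=1\}$.

**Theorem 1.** *For every instance of (1.1) and every $\mathcal Y$, Algorithm 1 runs in time polynomial in the input size, and its output has the following properties.*

*(a) Every minimizer of $J$ lies in $\prod_aS_a$, and some minimizer lies in $\prod_aI_a$. In particular, the labeling determined on $A^*$ is persistent.*

*(b) We have $i\notin S_a$ if and only if some certificate excludes $(a,i)$.*

*(c) If $p$ is used by some certificate, then $p_a$ is injective on $I_a$ for every $a\in\Omega$.*

For single substitutions this gives the guarantee announced in the introduction.

**Corollary 1.** *Let $p$ be one of the following:*

*(i) a $1$-improving move toward some $y\in\mathcal Y^+$;*

*(ii) any $2$-improving substitution;*

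*(iii) a move toward any labeling $y\in L^\Omega$ that is $1$-improving for $J^{y,2}$.*

*Then $|I_a|\le|p_a(L)|$ for all $a$, so $A^*$ contains every node at which $p$ is constant. If $p$ is strictly improving in the respective sense, then $S_a\subset\{i:p_a(i)=i\}$ for all $a$.*

Case (i) recovers the maximality guarantees of [16, 19] for (1.1). Cases (ii) and (iii) hold already for $\mathcal Y=\varnothing$. The greatest persistent set of [20] is covered as well.

**Corollary 2.** *Let $x$ be a labeling of $A$ that minimizes (1.2). If $x$ extends to a member of $\mathcal Y^+$, then $A\subset A^*$. If the relaxed problem on $\Omega$ has unique optimal node marginals, and $\mathcal Y$ contains a labeling chosen from their supports, then $A\subset A^*$ for every such pair $(A,x)$.*

*Remark 1.* In the presence of ties one cannot ask for $I_a\subset p_a(L)$, since two improving substitutions may be constant at $a$ with different values. Corollary 1 attains the smallest of the cardinalities at all nodes simultaneously, with one jointly valid choice of labels.

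*Remark 2.* Theorem 1 and Corollary 1(ii) remain true for any explicitly given polytope $\Lambda'\subset\Lambda$ that contains all labelings. Their proofs use no other property of $\Lambda$.

## 3 Comparison and Limits

Our comparison is theoretical. The first result shows that Algorithm 1 can fix almost all nodes when no single improving substitution fixes any.

**Proposition 1.** *For every $N\ge1$ there is an instance with four labels and $N+4$ nodes on which no $1$-improving substitution is constant at any node, while Algorithm 1 with $\mathcal Y=\varnothing$ returns $|S_a|=1$ at $N$ nodes.*

On these instances the methods of [16, 19, 20, 21], run with the local polytope, fix no node for any test labeling. Repeating them on the reduced instance does not help, because $1$-improving substitutions compose.

We next show that the factor two cannot be lowered. A *unique game* consists of a simple graph on a set $U$ without isolated vertices, an alphabet $\{1,\dots,R\}$, and a permutation $\sigma_{vv'}=\sigma_{v'v}^{-1}$ of the alphabet for each edge. Its *value* is the greatest fraction of edges with $\psi(v')=\sigma_{vv'}(\psi(v))$, over all assignments $\psi$.

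**Theorem 2.** *For every $\gamma\in[1,2)$ there are $k$, $\varepsilon>0$ and a reduction, polynomial for each fixed $R$, from unique games to Potts instances with $k$ labels, a distinguished node $h$ and two distinguished labels $*$ and $\bot$, such that the following holds.*

*(a) If the game has value at least $1-\varepsilon$, there is a move $p=p^{y,B}$ with $p_h\equiv\bot$ that is strictly $\gamma$-improving for $J$ and strictly $1$-improving for $J^{y,\gamma}$.*

*(b) If the game has value at most $\varepsilon$, every minimizer of $J$ has $x_h=*$.*

Khot's Unique Games Conjecture [6] asserts that for every $\varepsilon\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$. A proof is given in the recent preprint [14]. We use this statement only in the next corollary.

**Corollary 3.** *Assume the Unique Games statement above and $\mathrm P\ne\mathrm{NP}$. For every $\gamma\in[1,2)$ there is a $k$ such that no polynomial-time algorithm for $k$-label instances always returns a persistent labeling of a set containing every node at which some strictly $\gamma$-improving move is constant. The same holds for moves toward arbitrary $y$ that are strictly $1$-improving for $J^{y,\gamma}$.*

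Under these assumptions, the constant in Corollary 1(ii) and (iii) is optimal among all polynomial-time algorithms.

## 4 Conclusion and Outlook

For the Potts model, maximum persistency over all node-wise substitutions can be attained in polynomial time up to a factor of two on split edges, with or without ties. Smaller factors are Unique-Games-hard when the number of labels is large enough. We have not determined the best factor for each fixed $k$. Our linear program has about $k+|\mathcal Y|$ times as many variables as the local polytope, so large imaging problems will need a dedicated solver.

## 5 Appendix

### Lemma 1

*Proof.* (a) The unary parts of $\Delta_p^1$ and $F_y(B,\cdot)$ agree. Up to exchanging $a$ and $b$, the coefficients of $w_{ab}\mu_{ab}(i,j)$ are as follows.

| Pairs in $B$ | $\Delta^1_p$ | $F_y(B,\cdot)$ |
|---|---|---|
| neither $(a,i)$ nor $(b,j)$ | $0$ | $0$ |
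| only $(a,i)$ | $[i=j]-[j=y_a]$ | $[i=j]-[j=y_a=y_b]$ |
| both | $[i=j]-[y_a=y_b]$ | $[i=j]-[y_a=y_b]$ |

The last row uses $i\ne y_a$ and $j\ne y_b$. For either orientation of an edge, call the entry $\mu_{ab}(i,y_a)$ *exceptional* if $y_a\ne y_b$, $(a,i)\in B$ and $(b,y_a)\notin B$. By the table, $F_y(B,\mu)-\Delta^1_p(\mu)$ is the sum of the exceptional entries, weighted by $w$. This proves (a).

(b) Given $\mu\in\Lambda$, start from $\frac12(\mu+y)$. At this point $F_y(B,\cdot)$ has the value $\frac12F_y(B,\mu)$. For each exceptional entry $(i,y_a)$, of mass $\xi$ say, subtract $\xi$ at $(i,y_a)$ and $(y_a,y_b)$, and add $\xi$ at $(i,y_b)$ and $(y_a,y_a)$.

These operations preserve marginals. On each edge the exceptional entries have total mass at most $\frac12$, and the entry $(y_a,y_b)$ starts with mass at least $\frac12$. So the result $\mu'$ lies in $\Lambda$.

The entries that receive mass are not exceptional, hence all exceptional entries of $\mu'$ vanish. In $F_y(B,\cdot)$ the entry $(i,y_b)$ has coefficient $w_{ab}[i=y_b]\ge0$, and the other three entries have coefficient zero. Therefore

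$$\tfrac12F_y(B,\mu)\le F_y(B,\mu')=\Delta^1_p(\mu').$$

Since $\mu'_a(i)=\frac12\mu_a(i)$ for $(a,i)\in B$, both assertions follow. ∎

### Lemma 2

*Proof.* Each moved pair lies in exactly one set $B_l(p)$, so the unary parts agree. Consider an entry $\mu_{ab}(i,j)$.

Suppose that at most one of $(a,i)$ and $(b,j)$ is moved, or that both are moved to the same label. Then at most one of the $k$ moves affects the entry, and it acts there as $p$ does. There is no split, so the coefficients agree by Lemma 1(a).

Otherwise the two pairs are moved to different labels. Exactly two moves affect the entry. By the second row of the table they contribute at most $2w_{ab}[i=j]$ together. In $\Delta^2_p$ the energy change contributes $w_{ab}(1-[i\ne j])$ and the split term contributes $w_{ab}[i=j]$, for a total of $2w_{ab}[i=j]$. ∎

### Lemma 3

*Proof.* Let $x$ be a minimizer. By (1.3) and Lemma 1(a), every term satisfies $T_n(x)\ge J(p^nx)-J(x)\ge0$. Since $\Gamma(x)\le0$, equality holds throughout. Thus every $p^nx$ is a minimizer. Moreover $\Gamma(x)=0$, so $x$ contains no excluded pair. ∎

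### Theorem 1

*Proof.* By Lemma 1(a), every minimizer of $J$ lies in $C$. In particular $C\ne\varnothing$.

*Running time.* Fix $y$ and $\mu\in\Lambda$. We claim that $F_y(B,\mu)\ge0$ for all $B$ if and only if there are numbers $\phi_{ab}(i,j)\ge0$, indexed by ordered pairs of adjacent nodes and by labels with $(a,i),(b,j)\in V_y$, such that

$$\phi_{ab}(i,j)+\phi_{ba}(j,i)=f^y_{ab}(i,j)\,\mu_{ab}(i,j),\qquad \sum_{b,j}\phi_{ab}(i,j)\le g^y_{a,i}(\mu)\quad\text{for }(a,i)\in V_y. \tag{5.1}$$

If such numbers exist, summing the inequalities over $B$ gives $F_y(B,\mu)\ge0$.

Conversely, view (5.1) as a transportation problem. Each pair $\{(a,i),(b,j)\}$ must send the amount $f^y_{ab}(i,j)\mu_{ab}(i,j)$ to its two members, and $(a,i)$ has capacity $g^y_{a,i}(\mu)$. The capacities are nonnegative by the conditions for singletons $B$. For any family of pairs, let $B$ be the set of their members. Then $F_y(B,\mu)\ge0$ shows that the supply of the family is at most the capacity of $B$. The max-flow min-cut theorem now gives a solution.

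Hence $C$ is the projection of a polytope with an explicit description of polynomial size. Maximize the slack of each inequality of this description and average the optimal points. The average lies in the relative interior, and its projection $\bar\mu$ lies in the relative interior of $C$.

The function $F_y(\cdot,\bar\mu)$ is quadratic and submodular, with minimum $0$. Its minimizers are closed under union, and the greatest one is found by a minimum cut computation. Each pass of step 4 decreases $\sum_a|I_a|$, so there are at most $k|\Omega|$ passes.

*(a)* A linear function that is nonnegative on $C$ and vanishes at $\bar\mu$ vanishes on all of $C$. Applied to $\mu\mapsto\mu_a(i)$ with $i\notin S_a$, this shows that every minimizer lies in $\prod_aS_a$. Applied to $F_y(B_y,\cdot)$, it shows that every minimizer $x$ satisfies

$$J(r^yx)-J(x)\le F_y(B_y,x)=0 .$$

So $r^yx$ is again a minimizer, and it lies in $\prod_aS_a$. Step 4 therefore preserves the property that $\prod_aI_a$ contains a minimizer.

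*(b)* By (2.2) and Lemma 2, every term is nonnegative on $C$. Hence a certificate, and each of its terms, vanishes at $\bar\mu$. If the certificate excludes $(a,i)$, then $\bar\mu_a(i)=0$.

Conversely, let $i\notin S_a$, so that $\max_{\mu\in C}\mu_a(i)=0$. Linear programming duality gives multipliers $\lambda_{y,B}\ge0$ with

$$\mu_a(i)+\sum_{y,B}\lambda_{y,B}F_y(B,\mu)\le0\qquad\text{for all }\mu\in\Lambda .$$

The terms with positive multipliers form a certificate that excludes $(a,i)$.

*(c)* Let $(p,T)$ be a term of a certificate, so that $T(\bar\mu)=0$. Suppose that $p_a(i)=p_a(j)=l$ with $i\ne j$.

If $T=F_y(B,\cdot)$, then $B\subset B_y$ and $l=y_a$. Hence $r^y_a(i)=r^y_a(j)$.

If $T=\Delta^2_p$, then at $\bar\mu$ the summands in Lemma 2 are nonnegative and their sum is at most zero. So they all vanish, and $B_l(p)\subset B_l$. Hence $r^l_a(i)=r^l_a(j)=l$.

In both cases the stopping condition of step 4 shows that $i$ and $j$ do not both lie in $I_a$. ∎

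### Corollary 1

*Proof.* In case (i), $F_y(B,\cdot)$ is a certificate by Lemma 1(b). In case (ii), $\Delta_p^2$ is a certificate. In the strict cases these certificates exclude all moved pairs. Now apply Theorem 1.

For case (iii), write $p=p^{y,B}$ and let $F'$ be the function (2.1) formed for $J^{y,2}$. We compare it with $\Delta^2_p$, formed for $J$. The unary parts agree. On edges with $y_a=y_b$ there are no splits, and the coefficients agree by the table. On the other edges, an entry with at least one moved label has coefficient $2w_{ab}[i=j]$ in $F'_y(B,\cdot)$, and at most that in $\Delta_p^2$. Entries with no moved label have coefficient zero in both.

Thus $\Delta^2_p\le F'_y(B,\cdot)$. Lemma 1(b), applied to $J^{y,2}$, reduces (iii) to (ii), including the strict version. ∎

### Corollary 2

*Proof.* Let $p$ replace all labels at $a\in A$ by $x_a$ and be the identity elsewhere. For $\mu\in\Lambda$ put $u_a=\mu_a$. An edge inside $A$ contributes at least $\frac12w_{ab}\|u_a-u_b\|_1$ to $J(\mu)$. On an edge with $a\in A$ and $b\notin A$, the substitution increases the cost by at most $w_{ab}(1-u_a(x_a))$. Hence

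$$\Delta^1_p(\mu)\le J_{A,x}(x)-J_{A,x}(u)\le0,$$

as also observed in [16]. Since $p$ is a move toward any extension of $x$, Corollary 1(i) gives the first claim.

If $\mu$ minimizes $J$ on $\Lambda$, so does $p\mu$. Under uniqueness, $\mu_a$ is therefore concentrated on $x_a$ for $a\in A$. So every labeling chosen from the supports extends $x$. ∎

### Proposition 1

*Proof.* Put $\xi=1/(4N)$. Take a triangle $a_1a_2a_3$ with unit weights, a node $b$ joined to $a_3$ with weight $4$, and $N$ leaves joined to $b$ with weight $2\xi$. The costs are as follows.

- At $a_i$, the labels in $\{1,2,3\}\setminus\{i\}$ cost $0$.
- At $b$, the labels $1,2$ cost $0$ and the label $3$ costs $-1$.
- At a leaf, the label $4$ costs $0$ and the label $3$ costs $\xi$.
- All other labels cost $10$.

Weighted degrees are at most $6$. Replacing one label of cost $10$ by a label of cost $0$ is therefore a strictly improving move toward a constant labeling. So labels of cost $10$ have no mass in $C$ or in a relaxed minimizer.

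*The algorithm.* Let $\mu\in C$. For $l=1,2$, the move $3\to l$ at $b$ changes the energy by at most $\frac32\mu_b(3)-4\mu_{ba_3}(3,l)$. Both changes are nonnegative and their sum is at most $-\mu_b(3)$, so $\mu_b(3)=0$. The move $3\to4$ at a leaf $d$ then changes the energy by at most $-\xi\mu_d(3)$. Hence $S_d=\{4\}$.

*The relaxed minimizer.* The ends of a triangle edge can agree on only one label. They do so with probability at most the average of its two masses. The triangle therefore costs at least $\frac32$, and equality forces all six masses to be $\frac12$. The remaining terms cost at least

$$\tfrac12+4\Pr\nolimits_\mu[x_b\ne x_{a_3}]-\tfrac32\mu_b(3)+\xi\sum_d\mu_d(3),$$

and $\mu_b(3)\le\Pr_\mu[x_b\ne x_{a_3}]$. The bounds $\frac32$ and $\frac12$ can be attained together. So the optimal node marginals are unique: they are uniform on the labels of cost $0$.

*Single substitutions.* Suppose that a $1$-improving $p$ is constant at some node. Replacing $p$ by a power, we may assume that it is idempotent. It preserves the optimal node marginals, so it fixes every label of cost $0$. Thus it can be constant only at a leaf $d$, with $p_d\equiv4$.

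If $p_b(3)\ne3$, take $x_b=3$, $x_{a_3}\in\{1,2\}\setminus\{p_b(3)\}$ and labels of cost $0$ elsewhere. Then $J(px)\ge J(x)+1$. If $p_b(3)=3$, take $x_b=x_d=3$ and labels of cost $0$ elsewhere. Then $J(px)=J(x)+\xi$. Both cases contradict the choice of $p$. ∎

### The construction for Theorem 2

We use the following form of the Kahn–Kalai–Linial theorem ([5]; see [13, Section 9.6]). The influence of a bit is the probability that flipping it changes the value of the function, under the uniform distribution.

> **(KKL)** For all $K',d'>0$ there is $\tau'>0$ with the following property, for every $n$. If a function $\{0,1\}^n\to\{0,1\}$ takes each value with probability at least $d'$, and its influences sum to at most $K'$, then some bit has influence at least $\tau'$.

**Parameters.** The following rational constants depend only on $\gamma$. They are chosen in this order.

1. Choose $\kappa>0$ with $\gamma(1+2\kappa)\le2$, and put $\delta=\kappa/6$. Then $\gamma\kappa\le\frac12$.
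2. Choose a power of two $q$ with $2/(q+1)\le\delta$. Put $\rho=\delta/(2q+2)$ and $K=32/(\delta\rho)$.
3. Take $\tau'\le1$ from (KKL) for $K'=Kq\log_2q$ and $d'=\min\{\rho/2,\,1/(q+2)\}$. Put $\tau=\tau'/q$ and $W=64/(\tau\rho)$.
4. Put $\eta=\delta/(14W)$. Choose $m$ with $(1-\eta)^m\le\eta$, and put $M=2^m$.
5. Choose $\varepsilon>0$ with

$$\varepsilon\,(1+1/\eta)^M\le\delta,\qquad \varepsilon<\frac\rho4\Big(\frac{\tau}{2KM(q+1)}\Big)^2. \tag{5.2}$$

**Nodes and labels.** The labels are a set $Q$ of $q+1$ *colors* and three further labels $z,*,\bot$. Thus $k=q+4$. Besides $h$, there is an *ordinary* node $s=(v,\theta,t,\omega)$ for each

$$v\in U,\qquad\theta\in\{0,\dots,M-1\},\qquad t\in Q,\qquad\omega\in(Q\setminus\{t\})^R .$$

We identify $\theta$ with its $m$ binary digits. Let $\nu$ be the distribution on $U$ proportional to the degrees. Let $\pi$ be the distribution on ordinary nodes in which $v$ has law $\nu$ and $(\theta,t,\omega)$ is independent of $v$ and uniform.

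**Edges.** Draw $s$ from $\pi$ and obtain $s'$ by one of three experiments. Components that are not mentioned stay unchanged.

- *Color edges, total weight $q$.* Replace $t$ by a uniform $t'\in Q\setminus\{t\}$, and replace each occurrence of $t'$ in $\omega$ by $t$.
- *Noise edges, total weight $\delta R$.* Resample one uniformly chosen coordinate of $\omega$.
- *Constraint edges, total weight $W$.* Replace $v$ by a uniform neighbor $v'$. Obtain $\theta'$ by flipping each bit of $\theta$ independently with probability $\eta$. Define $\omega'$ by $\omega'_{\sigma_{vv'}(r)}=\omega_r$.

Each experiment gives a symmetric distribution $P$ of $(s,s')$. An experiment of total weight $Z$ adds $2ZP(s,s')$ to the weight of the edge $ss'$ for $s\ne s'$. It thus contributes $Z\Pr[x_s\ne x_{s'}]$ to the energy. In addition, each ordinary node $s$ is joined to $h$ with weight $\kappa\pi_s$.

**Costs.** At $s=(v,\theta,t,\omega)$, the colors other than $t$ cost $0$, the label $z$ costs $2\pi_s$, and $*$ costs $(2+2\delta)\pi_s$. At $h$, the label $\bot$ costs $0$ and $*$ costs $\delta$. All remaining labels cost $3$ and are called *prohibited*.

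For fixed $R$ the construction takes polynomial time. Its analysis rests on two lemmas. In the first, the coordinate $\theta$ lets us pass gradually to the label $z$ near violated constraints.

**Lemma 4.** *Suppose that the game has value at least $1-\varepsilon$. Then each ordinary node $s$ can be given a label $y_s$, which is a color of cost $0$ or is $z$, such that:*

*(a) $\pi\{s:y_s=z\}\le\delta$;*

*(b) the weight of each ordinary edge cut by $y$ can be divided between its ends so that $s$ receives in total at most $(1+2\delta)\pi_s$ if $y_s\ne z$, and at most $\delta\pi_s$ if $y_s=z$.*

*Proof.* Let $\psi$ violate at most an $\varepsilon$ fraction of the constraints. Let $D_0$ be the set of $v\in U$ at which more than an $\eta$ fraction of the constraints is violated. Obtain $D_{j+1}$ from $D_j$ by adding every $v$ that has more than an $\eta$ fraction of its neighbors in $D_j$. Markov's inequality gives $\nu(D_0)\le\varepsilon/\eta$ and $\nu(D_{j+1})\le(1+1/\eta)\nu(D_j)$. By (5.2), $\nu(D_{M-1})\le\delta$.

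Let $\ell(v)$ be the least $j<M$ with $v\in D_j$, and put $\ell(v)=M$ if there is none. Call $s=(v,\theta,t,\omega)$ *active* if $\theta<\ell(v)$. Set $y_s=\omega_{\psi(v)}$ for active nodes and $y_s=z$ otherwise. Inactive nodes have $v\in D_{M-1}$, which proves (a).

Divide each cut color or noise edge equally between its ends. Both ends are active, since they share $v$ and $\theta$. Given an active $s$, the color experiment yields a cut pair exactly when $t'=\omega_{\psi(v)}$, which has probability $1/q$. The noise experiment yields a cut pair with probability at most $1/R$. So $s$ receives at most $(1+\delta)\pi_s$ from these edges.

It remains to assign the cut constraint edges. Say that $s$ *claims* the constraint edge $ss'$ if one of the following holds.

- (C1) $\ell(v)\ge1$ and $\psi$ violates the constraint $vv'$.
- (C2) $\ell(v')\le\ell(v)-2$.
- (C3) $\theta'\in\{\ell(v)-1,\ell(v)\}$.
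- (C4) For some $\lambda\in\{0,\dots,M-1\}\setminus\{\theta\}$ with $|\lambda-\ell(v)|\le1$, the number $\theta'$ differs from $\theta$ in the highest bit in which $\lambda$ differs from $\theta$.

Condition on $s$. Event (C1) has probability at most $\eta$, since $\ell(v)\ge1$ means $v\notin D_0$. Event (C2) has probability at most $\eta$, since it requires $v'\in D_{\ell(v)-2}$ while $v\notin D_{\ell(v)-1}$. Each value of $\theta'$ has probability at most $(1-\eta)^m\le\eta$, so (C3) has probability at most $2\eta$. Event (C4) requires one of at most three specified bits to flip, so it has probability at most $3\eta$. Hence the edges claimed by $s$ have total weight at most $2W\pi_s\cdot7\eta=\delta\pi_s$.

We show that every cut constraint edge is claimed by one of its ends. If both ends are active, the constraint $vv'$ is violated and (C1) holds.

Otherwise, say that $s$ is active and $s'$ is not, and put $\lambda=\ell(v)$. If $|\ell(v')-\lambda|\ge2$, then (C2) holds at one end. If not, then $\theta'\ge\ell(v')\ge\lambda-1$. So either (C3) holds at $s$, or $\theta<\lambda<\theta'$.

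In the last case consider the highest bit in which $\theta$ and $\theta'$ differ. The number $\lambda$ agrees with both in all higher bits, and in this bit it differs from exactly one of them. Since $\lambda$ is within $1$ of both $\ell(v)$ and $\ell(v')$, the corresponding end satisfies (C4).

Assigning each cut constraint edge to an end that claims it proves (b). ∎

**Lemma 5.** *Suppose that the game has value at most $\varepsilon$. Let $x$ label the ordinary nodes without prohibited labels. Let $H(x)$ be the weight of the ordinary edges cut by $x$ plus $2\pi\{s:x_s\in\{z,*\}\}$. Then $H(x)\ge2-2\delta$.*

*Proof.* We may assume $H(x)\le2$. Call $\beta=(v,\theta,t)$ a *block*, and draw blocks according to $\pi$. Let $\bar x(\beta)$ be a most frequent value of $\omega\mapsto x(\beta,\omega)$, and put

$$d(\beta)=\Pr\nolimits_\omega[x(\beta,\omega)\ne\bar x(\beta)].$$

*Case 1: $\mathbb E\,d\le\rho$.* Fix $(v,\theta)$ and consider the map $t\mapsto\bar x(v,\theta,t)$. If it is constant, its value is $z$ or $*$, because each color is prohibited for one $t$. If it is not constant, it separates at least $2q$ of the $q(q+1)$ ordered pairs $t\ne t'$. So for the labeling $\bar x$, the color edges and the second summand of $H$ together contribute at least $2q/(q+1)\ge2-\delta$.

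Passing from $\bar x$ to $x$ changes this contribution by at most $(2q+2)\,\mathbb E\,d\le\delta$. This gives the claim.

*Case 2: $\mathbb E\,d>\rho$.* We derive a contradiction. Here $\Pr[d(\beta)\ge\rho/2]\ge\rho/2$.

Let $\mathrm{Inf}_r(\beta)$ be the probability that resampling $\omega_r$ changes $x(\beta,\omega)$, and let $\mathrm{Inf}(\beta)=\sum_r\mathrm{Inf}_r(\beta)$. The noise edges cost $\delta\,\mathbb E\,\mathrm{Inf}\le2$. Hence $\Pr[\mathrm{Inf}(\beta)>K]\le\rho/16$.

For the two blocks $\beta,\beta'$ of the constraint experiment put

$$e(\beta,\beta')=\Pr\nolimits_\omega[x(\beta,\omega)\ne x(\beta',\omega')].$$

The constraint edges cost $W\,\mathbb E\,e\le2$. Hence $\Pr[e>\tau/4]\le\rho/8$. It follows that with probability at least $\rho/4$,

$$d(\beta)\ge\rho/2,\qquad \mathrm{Inf}(\beta)\le K,\qquad \mathrm{Inf}(\beta')\le K,\qquad e(\beta,\beta')\le\tau/4. \tag{5.3}$$

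Consider a pair satisfying (5.3). Encode each symbol of $\omega$ by $\log_2q$ bits, and take the indicator function of $x(\beta,\omega)=\bar x(\beta)$. Its mean lies between $1/(q+2)$ and $1-\rho/2$. A bit of $\omega_r$ has influence at most $q\,\mathrm{Inf}_r(\beta)$, because resampling $\omega_r$ flips exactly that bit with probability $1/q$. The influences therefore sum to at most $K'$, and (KKL) gives a coordinate $r$ with $\mathrm{Inf}_r(\beta)\ge\tau$. By the union bound,

$$\mathrm{Inf}_{\sigma_{vv'}(r)}(\beta')\ge\mathrm{Inf}_r(\beta)-2e(\beta,\beta')\ge\tau/2 .$$

Put $N(\beta)=\{r:\mathrm{Inf}_r(\beta)\ge\tau/2\}$. Under (5.3), the sets $N(\beta)$ and $N(\beta')$ have at most $2K/\tau$ elements each, and they contain a pair of values satisfying the constraint $vv'$.

Independently for each $v\in U$, choose $(\theta,t)$ uniformly and then choose $\psi(v)$ uniformly from $N(v,\theta,t)$, or arbitrarily if that set is empty. At least a $\rho/4$ fraction of the constraints have a pair of blocks satisfying (5.3). Each of these constraints is satisfied with probability at least $\big(\tau/(2KM(q+1))\big)^2$. By (5.2) the game has value greater than $\varepsilon$, a contradiction. ∎

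### Theorem 2

*Proof.* (a) Take $y$ from Lemma 4 and set $y_h=\bot$. Let $B$ consist of the pairs $(s,*)$ with $s$ ordinary and the pairs $(h,i)$ with $i\ne\bot$. Put $p=p^{y,B}$. We bound $\Delta_p^\gamma(\mu)$ and $J^{y,\gamma}(p\mu)-J^{y,\gamma}(\mu)$ simultaneously.

An edge not cut by $y$ joins ordinary nodes with $p_s=p_{s'}$, so its contribution is nonpositive. On an edge cut by $y$, only entries $\mu_{ab}(i,i)$ with a moved label can have a positive coefficient. In both functions that coefficient is at most $\gamma w_{ab}$.

We now use $\mu_{ab}(i,i)\le\min\{\mu_a(i),\mu_b(i)\}$ to charge these entries to nodes. For an ordinary edge only $i=*$ occurs, and we charge its ends as in Lemma 4. For an edge $sh$, we charge the entry $(*,*)$ to $s$ if $y_s\ne z$ and to $h$ otherwise. Its entries $(i,i)$ with $i\notin\{*,\bot\}$ are charged to $h$.

After adding the unary changes, both functions are at most $\sum_{(a,i)\in B}\chi_{a,i}\,\mu_a(i)$, with the following coefficients.

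| Pair $(a,i)$ | $\chi_{a,i}$ |
|---|---|
| $(s,*)$ with $y_s\ne z$ | $\big(\gamma(1+2\delta+\kappa)-2-2\delta\big)\pi_s$ |
| $(s,*)$ with $y_s=z$ | $(\gamma-2)\,\delta\,\pi_s$ |
| $(h,*)$ | $(\gamma\kappa-1)\,\delta$ |
| $(h,i)$ with $i$ prohibited | $\gamma\kappa-3$ |

All four are negative, because $2\delta\le\kappa$, $\gamma(1+2\kappa)\le2$, $\gamma<2$ and $\gamma\kappa\le\frac12$. This proves (a).

(b) The constant labeling $*$ has energy $2+3\delta<3$. All costs are nonnegative, so no minimizer uses a prohibited label. Suppose that a minimizer $x$ has $x_h\ne*$. Then $x_h=\bot$, and all edges at $h$ are cut. Lemma 5 gives

$$J(x)\ge\kappa+H(x)\ge6\delta+2-2\delta>2+3\delta,$$

a contradiction. ∎

### Corollary 3

*Proof.* Run such an algorithm on the instance of Theorem 2. In case (a) it must label $h$. Since $\Delta^1_p\le\Delta^\gamma_p$ and $p$ is strictly $\gamma$-improving, every minimizer has $x_h=\bot$, so the label is $\bot$. In case (b) the algorithm either leaves $h$ unlabeled or labels it $*$. It therefore distinguishes the two cases in polynomial time. ∎
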